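# Corporate Social Responsibility When Merit Changes: Which Fairness Policies Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reward-opportunity bandit of Ron, Ben-Porat and Shalit, each of $K$ subpopulations is owed a share of the pulls. The shares are a Lipschitz function $f$ of the expected rewards, and every withheld pull costs $\lambda$. We let the expected rewards change arbitrarily, compute the shares from their time average, and ask which policies $(f,\lambda)$ admit no regret against the best fixed allocation in hindsight.

For every policy, the minimax regret is either linear or $O(T^{2/3})$. When the shares sum to one and $\lambda\ge1$, an explicit inequality decides which case holds. Such a function $f$ is learnable for all $\lambda\ge1$ exactly when it is a monotone operator and never takes back an accrued entitlement. In contrast, when $0<\lambda<1$ and $K\ge3$, the only learnable real-analytic functions are the constants. We also give an efficient algorithm whose regret is $O(\lambda\sqrt{KT})$ for softmax shares with a fixed inverse temperature in $(0,1/2)$ and $\lambda\ge1$. This rate is optimal for $\lambda\ge2$ and $T\ge K$.

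## 1 Introduction

Firms that allocate advertisements, loans or interviews by algorithm may commit to giving each subpopulation a share of these opportunities that reflects its merit. Ron, Ben-Porat and Shalit [16] model this commitment as a bandit problem. A fairness function turns the expected rewards into quotas, and the firm either fills a quota or pays a transfer for the shortfall. They show that every Lipschitz fairness function can be learned with regret $\tilde O(T^{2/3})$, provided that merit never changes.

Suppose, however, that an employer promises each group a share of this year's job ads based on the groups' average click rates over the year. Click rates move with the labor market and in response to the ads themselves. The quotas are therefore not determined until December, and an ad shown in January cannot be withdrawn. Better estimation does not remove this difficulty.

Ron et al. close their paper by asking how changes in expected rewards interact with the fairness policy. We study the most basic form of that question: which policies can still be learned?

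### 1.1 Our Contribution

We allow the expected rewards to change in every round, possibly in reaction to earlier pulls. Quotas and the benchmark are computed from the average expected rewards in hindsight. A policy is *learnable* if its minimax regret is $o(T)$, and $f$ is *exhaustive* if its shares always sum to one.

1. **A dichotomy for all policies.** The minimax regret is either $\Theta(T)$ or $O(T^{2/3})$ (Theorem 1).
2. **An exact characterization.** For exhaustive $f$ and $\lambda\ge1$, learnability is equivalent to an explicit inequality. If it fails, a single change in the rewards forces linear regret (Theorem 3).
3. **Two axioms.** An exhaustive $f$ is learnable for all $\lambda\ge1$ if and only if it is monotone and has no clawback (Theorem 4). For $\lambda\ge2$ and $T\ge K\ge3$, the worst-case regret over this class is $\lambda K^{1/3}T^{2/3}$, up to constants and a factor $\log^{1/3}K$ (Theorems 4 and 6).
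4. **Cheap transfers rule out analytic merit rules.** If $0<\lambda<1$, the firm sometimes prefers paying to pulling. For $K\ge3$, every nonconstant real-analytic fairness function then has linear regret (Theorem 5).
5. **An efficient algorithm.** It applies to every smooth, exhaustive, learnable policy with $\lambda\ge1$ (Theorem 2).

Thus the choice of fairness policy decides whether learning is possible at all, whereas in the stationary model it affects only the rate. Section 5 applies the results to the functions proposed in [16].

### 1.2 Related Work

Stochastic bandits with fixed quotas were studied by Patil et al. [15] and, with penalties, by Fang et al. [10]. Chen et al. [9] allow adversarial losses under a fixed minimum pulling rate. Merit-dependent shares appear in [16] and in Wang et al. [20], both with stationary rewards. Biega et al. [5] proposed matching cumulative exposure to cumulative relevance in rankings. We know of no earlier characterization of the merit-dependent quotas that can be learned under changing rewards.

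Technically, the closest works are Mannor, Tsitsiklis and Yu [13] and Mannor, Perchet and Stoltz [12]. They show by examples that best-in-hindsight targets can be unattainable, and they design attainable relaxations. Our lower bound uses their device of an environment with two phases, but identifies when the unrelaxed target is attainable. That target is generally not convex, so Blackwell's criterion for convex sets [6] does not decide it. General closed targets can be described through B-sets [18] or differential games [19]. Our planning game is in the spirit of the latter, and Theorems 3–5 replace the game by explicit conditions on $f$.

We also borrow the passage to a Bayesian problem by minimax duality [1, 7], the use of online linear optimization for approachability [2], importance weighting [3], and Minty's argument for monotone operators [14]. Our no-clawback axiom is an analogue of house monotonicity in apportionment [4]. Online apportionment [8] studies rounding when entitlements accumulate additively.

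## 2 Model

There are $K\ge2$ arms and a known horizon $T$. Let $C=[0,1]^K$, let $\mathcal S$ be the probability simplex, and write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, coordinatewise for vectors.

As in [16], a *fairness policy* consists of a transfer cost $\lambda>0$ and a function $f:C\to[0,1]^K$ with $\sum_if_i\le1$ and $\|f(\mu)-f(\nu)\|_1\le L\|\mu-\nu\|_1$. Let $M\le KL$ be the least constant such that $\|f(\mu)-f(\nu)\|_1\le M\|\mu-\nu\|_\infty$.

In round $t$ the *environment* chooses $\mu_t\in C$ as a function of the earlier pulls and rewards. Without seeing $\mu_t$, the decision-maker pulls an arm $i_t$ and observes $r_t\sim\mathrm{Bernoulli}(\mu_{t,i_t})$. Let $N$ be the vector of final pull counts, $\bar\mu_t=\frac1t\sum_{s\le t}\mu_s$, and $\bar\mu=\bar\mu_T$. The utility is

$$\mathcal U=\sum_{t=1}^Tr_t-\lambda\sum_i\big(Tf_i(\bar\mu)-N_i\big)_+ .$$

For $z\in C$ and $g\in\mathbb R^K$, define

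$$\Gamma(z,g)=\max_{b\in\mathcal S}\Big\{b\cdot z-\lambda\sum_i(g_i-b_i)_+\Big\},\qquad V(\mu)=\Gamma(\mu,f(\mu)).$$

The best fixed allocation in hindsight earns $TV(\bar\mu)$. The *regret* is $\mathbb E[TV(\bar\mu)-\mathcal U]$, and $\mathcal R_T^*$ denotes its infimum over algorithms of the supremum over environments. For constant $\mu_t$ this is the model of [16], up to rounding of the benchmark.

A *one-change environment* uses one fixed vector up to a fixed round and another fixed vector afterwards. A policy is *fragile* if there is $c>0$ such that, for all large $T$, every algorithm has regret at least $cT$ in some one-change environment. Complete proofs are in Appendices A and B.

### 2.1 Optimal Allocation

Let $\Delta_i=\max_j\mu_j-\mu_i$. Call $\mu\in(0,1)^K$ *generic* if its best arm is unique and no gap equals $\lambda$. Generic points form an open dense set.

At a generic point, let $p^*(\mu)$ give share $f_i(\mu)$ to each arm with $0<\Delta_i<\lambda$, nothing to arms with $\Delta_i>\lambda$, and the remainder to the best arm. This allocation is optimal [16, Lemma 1]. We need the stronger fact that deviations from it have a linear cost. Write $u(\nu,p)=p\cdot\nu-\lambda\sum_i(f_i(\nu)-p_i)_+$.

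**Lemma 1.** *Every generic $\mu$ has a neighborhood, and a constant $s>0$, such that $p^*$ is continuous there and $V(\nu)-u(\nu,p)\ge s\|p-p^*(\nu)\|_1$ for all $\nu$ in the neighborhood and all $p\in\mathcal S$.*

### 2.2 About the Fairness Policy

Suppose that merit averages $\mu$ over a fraction $1-h$ of the rounds and equals $z$ in the rest. The overall average is $\nu=(1-h)\mu+hz$. Per round of the second period, the accrued quotas and the accrued benchmark change by

$$g=\frac{f(\nu)-(1-h)f(\mu)}h,\qquad w=\frac{V(\nu)-(1-h)V(\mu)}h. \tag{1}$$

We call $g$ the *marginal quota*. A negative entry means that the policy takes back an entitlement that had already accrued.

**Definition.** A policy is *self-financing* if $\Gamma(z,g)\ge w$ for all $\mu,z\in C$ and $h\in(0,1]$.

In words, the second period can earn the growth of the benchmark while paying for its own marginal quota. For exhaustive functions this has a more transparent form. Put $\kappa(z,g)=z\cdot g-\Gamma(z,g)$.

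**Lemma 2.** *Let $f$ be exhaustive and $\lambda\ge1$. Then $V(\mu)=\mu\cdot f(\mu)$, and the policy is self-financing if and only if*

$$\frac{1-h}{h^2}\,(\nu-\mu)\cdot\big(f(\nu)-f(\mu)\big)\ \ge\ \kappa(z,g)\qquad\text{for all }\mu,z,h. \tag{2}$$

*Moreover, every $z\in C$ and every $g$ with $\sum_ig_i=1$ satisfy $(\lambda-1)\|g_-\|_1\le\kappa(z,g)\le(\lambda+1)\|g_-\|_1$.*

The left side of (2) is the gain from moving pulls toward arms that have improved. The right side is the cost of pulls that cannot be undone. This suggests two axioms, each required for all $\mu,\nu,z\in C$ and $h\in(0,1]$.

- **Monotonicity:** $(\nu-\mu)\cdot(f(\nu)-f(\mu))\ge0$.
- **No clawback:** $f((1-h)\mu+hz)\ge(1-h)f(\mu)$ coordinatewise.

The second axiom says that the accrued entitlement $tf_i(\bar\mu_t)$ never decreases.

## 3 No-Regret Algorithms

We first compare the bandit problem with a noiseless planning game of length $n$. In round $t$, a *planner* sees $m_t\in C$ and then chooses $b_t\in\mathcal S$ as a function of $m_1,\dots,m_t$. With $\bar m=\frac1n\sum_tm_t$, its loss is

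$$\ell(m,b)=nV(\bar m)-\sum_tb_t\cdot m_t+\lambda\sum_i\Big(nf_i(\bar m)-\sum_tb_{t,i}\Big)_+ .$$

Let $v_n$ be the infimum over planners of the worst-case loss, and let $\rho=\sup_nv_n/n$. Constant sequences show that $v_n\ge0$, and clearly $\rho\le1+\lambda$.

**Theorem 1.** *For every fairness policy, $\mathcal R^*_T/T\to\rho$ and*

$$\mathcal R^*_T\le\rho T+10(1+\lambda)(1+M)^{2/3}(K\ln2K)^{1/3}T^{2/3}.$$

*Hence $\mathcal R_T^*$ is either $\Theta(T)$ or $O(T^{2/3})$. Every self-financing policy has $\rho=0$.*

*Proof sketch.* By minimax duality, we may assume a known prior over environments. The decision-maker feeds the posterior mean of $\mu_t$ to a planner and adds uniform exploration. Individual posterior means may be inaccurate, but their average is close to $\bar\mu$. Conversely, a bandit algorithm run on long constant blocks defines a planner. □

For fixed $\lambda$ and $L\ge1/K$, a learnable policy thus has regret $O(KL^{2/3}T^{2/3}\log^{1/3}K)$. For $T\ge K$, this is no larger in order than the stationary bound of [16, Theorem 1].

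### 3.1 An Efficient Algorithm

The proof of Theorem 1 does not give an efficient algorithm. We now give one for exhaustive $f$ and $\lambda\ge1$. Assume that $f$ is continuously differentiable with Jacobian $J$. As $h\to0$, the quantities in (1) converge to

$$G(\mu,z)=f(\mu)+J(\mu)(z-\mu),\qquad W(\mu,z)=V(\mu)+\nabla V(\mu)\cdot(z-\mu).$$

Call $f$ *$H$-smooth* if, for all $\mu,\mu',z\in C$,

$$\|G(\mu,z)-G(\mu',z)\|_1+|W(\mu,z)-W(\mu',z)|\le H\|\mu-\mu'\|_1.$$

Every twice continuously differentiable $f$ on $C$ is $H$-smooth for some $H$.

Let $\mathcal S_\gamma=\{p\in\mathcal S:p_i\ge\gamma/K\text{ for all }i\}$, and let $\Pi$ denote Euclidean projection. The algorithm keeps an estimate $\hat\mu_t$ of average merit and a price $y_{t,i}$ for the opportunities owed to arm $i$.

**Algorithm 1: Marginal-Quota Tracking**

*Input:* $\gamma\in(0,1]$ and $\eta>0$. Set $y_1=0$ and $\hat\mu_0=\frac12\mathbf 1$. For $t=1,\dots,T$:

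1. Compute $q_t=\nabla V(\hat\mu_{t-1})+J(\hat\mu_{t-1})^\top y_t$.
2. Choose $p_t\in\arg\max_{p\in\mathcal S_\gamma}\{p\cdot y_t-\sum_j(q_{t,j}-p_j)_+\}$.
3. Pull $i_t\sim p_t$ and set $\hat z_t=(r_t/p_{t,i_t})\,e_{i_t}$.
4. Set $y_{t+1}=\Pi_{[0,\lambda]^K}\big(y_t+\eta(G(\hat\mu_{t-1},\hat z_t)-e_{i_t})\big)$.
5. Set $\hat\mu_t=\Pi_C\big(\frac1t\sum_{s\le t}\hat z_s\big)$.

Each round needs one evaluation of $f$ and $J$, and a linear program with $O(K)$ variables.

**Theorem 2.** *Let $f$ be exhaustive and $H$-smooth, let $\lambda\ge1$, and suppose the policy is self-financing. With $\eta=\lambda\sqrt{\gamma K/T}/(2+2KL)$, the regret of Algorithm 1 in every environment is at most*

$$2\lambda\gamma T+4\lambda(1+KL+KH)\sqrt{KT/\gamma}.$$

*The first term can be dropped if $G(\mu,z)\in\mathcal S_\gamma$ for all $\mu,z\in C$.*

*Proof sketch.* The final quota and benchmark are nearly sums of the tangent quantities $G$ and $W$. At the current prices, Step 2 covers these increments whatever $\mu_t$ is. Step 4 competes with the prices that determine the final transfer. □

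Taking $\gamma=T^{-1/3}$ gives $O(T^{2/3})$ regret. Under the last condition, $\gamma$ is a constant and the regret is $O(\sqrt T)$.

## 4 Lower Bounds

Our main result is that, for exhaustive functions and $\lambda\ge1$, the sufficient condition of Theorem 1 is also necessary.

**Theorem 3.** *Let $f$ be exhaustive and $\lambda\ge1$. If the policy is self-financing, then $\mathcal R_T^*=O(T^{2/3})$. Otherwise it is fragile.*

*Proof sketch.* Quotas are checked only at the end, so the decision-maker might hope to prepare for a change by departing from $f(\mu)$ early on. Small changes make this impossible. If $a$ is her allocation before the change, avoiding linear regret requires $d\cdot(f(\mu+hd)-a)\ge0$ for every small vector $d$. This forces $a=f(\mu)$. An arbitrary change must then finance itself. □

Letting the transfer cost grow isolates the two axioms.

**Theorem 4.** *For an exhaustive $f$, the following are equivalent.*

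1. *The policy $(f,\lambda)$ is learnable for every $\lambda\ge1$.*
2. *The function $f$ is monotone and has no clawback.*
3. *For every $T$, some algorithm guarantees in every environment, with an absolute implied constant,*

$$\mathbb E\Big[\Big(T\bar\mu\cdot f(\bar\mu)-\sum_tr_t\Big)_++\|N-Tf(\bar\mu)\|_1\Big]=O\big((K\log K)^{1/3}T^{2/3}\big).$$

*Proof sketch.* Inequality (2) holds for all $\lambda\ge1$ exactly when $g\ge0$ and its left side is nonnegative. The planner can then play the marginal quota itself. No clawback also implies $M\le2$, which removes $L$ from the bound. □

The algorithm in the third statement does not depend on $\lambda$. Up to the stated error, it both grants the promised opportunities and earns the reward of the fair allocation.

The argument behind Theorem 3 also restricts policies that are not exhaustive or have $\lambda<1$.

**Theorem 5.** *Consider any policy that is not fragile. Let $f$ be differentiable at a generic $\mu$, and let $0<\Delta_i<\lambda$. Then*

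$$\sum_l\partial_lf_i(\mu)=0,\qquad\text{and}\qquad\partial_jf_i(\mu)=0\ \text{ whenever }\Delta_j>\lambda. \tag{3}$$

*If $K\ge3$, $0<\lambda<1$, and $f$ is real-analytic on $(0,1)^K$, then $(f,\lambda)$ is learnable when $f$ is constant and fragile otherwise.*

*Proof sketch.* The Jacobian of $p^*$ must have a nonnegative quadratic form. Every left null vector of such a matrix is also a right null vector. We apply this to $\mathbf 1$ and to the arms that $p^*$ does not pull. □

Finally, the rates above cannot be substantially improved.

**Theorem 6.** *Let $\lambda\ge2$ and $T\ge K$. The following bounds hold even in stationary environments.*

1. *For $K\ge3$, some exhaustive monotone function with no clawback has minimax regret $\Omega(\lambda K^{1/3}T^{2/3})$.*
2. *For $c>0$, the softmax function $f_i^{\rm sft}(\mu)=e^{c\mu_i}/\sum_je^{c\mu_j}$ has minimax regret $\Omega(\lambda ce^{-c}\sqrt{KT})$.*

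*Proof sketch.* We hide $\Theta(K)$ signs in the arm means. Each sign determines which of two arms has the larger quota. In the first construction, the informative arms are owed nothing, so sampling them is costly. □

## 5 Examples

We apply the results to the fairness functions of [16]. Define $\psi(c)=(2c-1)e^{-c}$ for $0<c\le1$ and $\psi(c)=e^{c-2}$ for $c\ge1$. This function is increasing. Let $c_K$ solve $(K-1)\psi(c_K)=1$. Then $c_2=2$, $c_3=2-\ln2$, and $c_K$ decreases to $1/2$.

**Proposition 1.**

1. *Constant functions are learnable for every $\lambda>0$.*
2. *The linear function $f_i^{\rm lin}(\mu)=\mu_i/K$ is fragile for every $\lambda>0$.*
3. *Softmax with $c>0$ is fragile if $K\ge3$ and $0<\lambda<1$. For any $K$, it is learnable for all $\lambda\ge1$ if and only if $c\le c_K$.*
4. *For softmax with fixed $c\in(0,1/2)$ and $\lambda\ge1$, Algorithm 1 achieves regret $O_c(\lambda\sqrt{KT})$.*
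5. *If an exhaustive $f$ is learnable for all $\lambda\ge1$ and gives equal shares when all merits are equal, then $f_i\le2/K$ everywhere. This bound is attained.*

The experiments in [16] use six arms and the positive transfer costs $0.4$ and $0.8$. At those costs, both merit-dependent functions tested there are fragile. The last item limits meritocracy itself: under its assumptions, no subpopulation can be promised more than twice the equal share.

## 6 Discussion

Under changing merit, a fairness policy can fail for two reasons. It may direct additional pulls toward arms just as they become more expensive, or it may cancel entitlements that have already been honored. For exhaustive functions and $\lambda\ge1$, inequality (2) accounts for both effects exactly.

Outside the classes covered by Theorems 3 and 5, we obtain the dichotomy, a sufficient condition and necessary conditions, but no explicit characterization. Appendix B.2 shows that exhaustiveness cannot be dropped from Theorem 3. Also, although the environment may react to the decision-maker, the benchmark uses the merits that actually occurred. Competing with the merits that another allocation would have produced remains open.

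## Broader Impact

These conditions let a firm or an oversight body test a fairness commitment before adopting it. Passing the test does not make a commitment just. Average reward may be a poor measure of merit, especially when it reflects opportunities denied in the past.

## References

[1] J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

[2] J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] M. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.

[5] A. Biega, K. Gummadi, and G. Weikum. Equity of attention: Amortizing individual fairness in rankings. *SIGIR*, 2018.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

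[7] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[8] J. Cembrano, J. Correa, S. Griesbach, and V. Verdugo. Online proportional apportionment. arXiv:2510.14752.

[9] Y. Chen, A. Cuellar, H. Luo, J. Modi, H. Nemlekar, and S. Nikolaidis. Fair contextual multi-armed bandits: Theory and experiments. arXiv:1912.08055.

[10] G. Fang, P. Li, and G. Samorodnitsky. On penalization in stochastic multi-armed bandits. arXiv:2211.08311.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043.

[13] S. Mannor, J. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

[14] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

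[15] V. Patil, G. Ghalme, V. Nair, and Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. arXiv:1907.10516.

[16] T. Ron, O. Ben-Porat, and U. Shalit. Corporate social responsibility via multi-armed bandits. *FAccT*, 2021.

[17] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

[18] X. Spinat. A necessary and sufficient condition for approachability. *Math. Oper. Res.*, 2002.

[19] N. Vieille. Weak approachability. *Math. Oper. Res.*, 1992.

[20] L. Wang, Y. Bai, W. Sun, and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Omitted Proofs

We use the following form of the minimax theorem [17]. For a function that is affine in each of two arguments, ranging over finite-dimensional convex sets of which one is compact, the infimum and supremum commute.

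### A.1 Optimal Allocation and Marginal Quotas

**Proof of Lemma 1.** Near $\mu$, the best arm $i^*$ and the signs of $\Delta_i-\lambda$ do not change, so $p^*$ is continuous. With gaps evaluated at $\nu$,

$$u(\nu,p)=\nu_{i^*}-\sum_i\big[\Delta_ip_i+\lambda(f_i(\nu)-p_i)_+\big].$$

The bracket for $i^*$ is nonnegative. It vanishes at $p^*$, because $\sum_if_i\le1$ gives $p^*_{i^*}\ge f_{i^*}$.

For $i\ne i^*$, the bracket has slope $\Delta_i-\lambda$ below $f_i(\nu)$ and slope $\Delta_i$ above it. It therefore exceeds its value at $p_i^*$ by at least $\min\{\Delta_i,|\Delta_i-\lambda|\}\,|p_i-p_i^*|$. These coefficients are bounded away from zero near $\mu$. Finally, $\|p-p^*\|_1\le2\sum_{i\ne i^*}|p_i-p_i^*|$. □

**Proof of Lemma 2.** At a generic point all gaps are below $1\le\lambda$, so $p^*=f$. Thus $V(\mu)=\mu\cdot f(\mu)$ there, and everywhere by continuity. Since $z-\nu=(1-h)(z-\mu)$ and $z-\mu=(\nu-\mu)/h$,

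$$z\cdot g-w=\frac{(z-\nu)\cdot f(\nu)-(1-h)(z-\mu)\cdot f(\mu)}h=\frac{1-h}{h^2}(\nu-\mu)\cdot(f(\nu)-f(\mu)). \tag{4}$$

This proves the equivalence with (2).

Now let $\sum_ig_i=1$. For $b\in\mathcal S$, put $s_b=\sum_i(g_i-b_i)_+=\sum_i(b_i-g_i)_+$. Then $s_b\ge\|g_-\|_1$, with equality at $b=g_+/\|g_+\|_1$. Also $|(g-b)\cdot z|\le s_b$. Both bounds follow from $\kappa(z,g)=\min_b\{(g-b)\cdot z+\lambda s_b\}$. □

### A.2 The Dichotomy

For fixed $T$ there are finitely many deterministic algorithms, and randomized algorithms are mixtures of them. For any bounded loss, each environment defines a vector of expected losses indexed by the deterministic algorithms. Apply the minimax theorem to the convex hull of these vectors. It follows that a minimax bound holds if it can be achieved against every known, finitely supported prior over environments.

Fix such a prior, a planner of length $T$, and $\gamma\in(0,1]$. Let $\mathcal F_t$ be generated by the pulls and rewards through round $t$. Feed $m_t=\mathbb E[\mu_t\mid\mathcal F_{t-1}]$ to the planner, receive $b_t$, and draw

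$$i_t\sim p_t=(1-\gamma)b_t+\gamma\mathbf 1/K.$$

**Lemma 3.** *This algorithm satisfies*

$$\mathbb E\,T\|\bar\mu-\bar m\|_\infty\le4\sqrt{KT\ln(2K)/\gamma},\qquad\mathbb E\Big\|N-\sum_tp_t\Big\|_1\le\sqrt{KT}.$$

*Moreover, $Z=\sum_t(r_t-p_t\cdot m_t)$ has $\mathbb EZ=0$ and $\mathbb E|Z|\le\sqrt T$.*

*Proof.* Both $e_{i_t}-p_t$ and $r_t-p_t\cdot m_t$ are martingale differences for $(\mathcal F_t)$, with expected squared Euclidean norm at most one. Orthogonality and Cauchy–Schwarz give the claims about $N$ and $Z$.

For the first claim put $\tau=\gamma/K$. We may assume $\tau T\ge4\ln2K$, since otherwise the bound exceeds $T$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the identity of the environment. Define

$$X_{t,j}=\frac{\mathbf 1\{i_t=j\}(r_t-m_{t,j})}{p_{t,j}},\qquad Y_{t,j}=X_{t,j}-(\mu_{t,j}-m_{t,j}).$$

We have $\mathbb E[X_{t,j}\mid\mathcal G_{t-1}]=\mu_{t,j}-m_{t,j}$. Hence $Y_{t,j}$ is a martingale difference for $(\mathcal G_t)$, and $X_{t,j}$ is one for $(\mathcal F_t)$. In its own filtration, each has conditional second moment at most $1/\tau$. Each is bounded in absolute value by $2/\tau$.

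Take $\theta=\sqrt{\tau\ln(2K)/T}\le\tau/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\exp(\pm\theta\sum_tX_{t,j})\le\exp(\theta^2T/\tau)$. Summing over $j$ and both signs, and applying Jensen's inequality,

$$\mathbb E\max_j\Big|\sum_tX_{t,j}\Big|\le\frac{\ln2K}\theta+\frac{\theta T}\tau=2\sqrt{T\ln(2K)/\tau}.$$

The same bound holds for $Y$. The claim follows from $T(\bar\mu-\bar m)=\sum_t(X_t-Y_t)$. □

**Proof of Theorem 1.**

*Upper bound.* The function $V$ is $(1+\lambda M)$-Lipschitz in $\ell_\infty$. Replacing $\bar\mu$ by $\bar m$ in the benchmark and the penalty therefore costs at most $(1+2\lambda M)T\|\bar\mu-\bar m\|_\infty$. Replacing $N$ by $\sum_tp_t$ costs at most $\lambda\|N-\sum_tp_t\|_1$. The expected reward is $\mathbb E\sum_tp_t\cdot m_t$. Since $p_t\ge(1-\gamma)b_t$, replacing $p_t$ by $b_t$ costs at most $(1+\lambda)\gamma T$.

What remains is $\mathbb E\,\ell(m,b)$. Taking planners that approach $v_T$ gives

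$$\mathcal R_T^*\le v_T+(1+\lambda)\gamma T+\lambda\sqrt{KT}+4(1+2\lambda M)\sqrt{KT\ln(2K)/\gamma}.$$

Choose $\gamma=((1+M)^2K\ln(2K)/T)^{1/3}$. If $\gamma>1$, the claimed bound follows from $\mathcal R^*_T\le(1+\lambda)T$. Otherwise, the last square root equals $\gamma T/(1+M)$ and $\sqrt{KT}\le\gamma T$. The total is at most $\rho T+10(1+\lambda)\gamma T$.

*Lower bound.* Fix $n$ and an algorithm for horizon $T\ge n$, and let $k=\lfloor T/n\rfloor$. Given $m_1,\dots,m_n$, use $m_s$ throughout the $s$-th block of $k$ rounds, and use the zero vector in the remaining rounds.

Let $b_s$ be the expected pull frequencies in block $s$. They depend only on $m_1,\dots,m_s$, so they define a planner. Fewer than $n$ rounds lie outside the blocks, and $\|\bar\mu-\bar m\|_\infty\le n/T$. The penalty is convex in $N$. By Jensen's inequality, the regret is at least $k\,\ell(m,b)-O(n)$, where the constant depends only on $\lambda$ and $M$.

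Hence $\mathcal R_T^*\ge kv_n-O(n)$, and $\liminf_T\mathcal R^*_T/T\ge v_n/n$ for every $n$. Together with the upper bound, this proves $\mathcal R_T^*/T\to\rho$.

*Self-financing policies.* Let $\bar m_t$ be the running average, with $\bar m_0\in C$ arbitrary. Apply the definition with $\mu=\bar m_{t-1}$, $z=m_t$ and $h=1/t$. The marginal quota is $g_t=tf(\bar m_t)-(t-1)f(\bar m_{t-1})$. The planner can choose $b_t$ with

$$b_t\cdot m_t-\lambda\sum_i(g_{t,i}-b_{t,i})_+\ge tV(\bar m_t)-(t-1)V(\bar m_{t-1}).$$

Sum over $t\le n$. Since $\sum_tg_t=nf(\bar m)$ and the positive part is subadditive, $\ell(m,b)\le0$. Thus $v_n=0$ for all $n$. □

### A.3 Regret of Marginal-Quota Tracking

**Proof of Theorem 2.** Write $G_t(z)=G(\hat\mu_{t-1},z)$, $W_t(z)=W(\hat\mu_{t-1},z)$ and $Q=\sqrt{KT/\gamma}$.

*Step 1: a single round.* Define

$$\phi_t(p,z)=p\cdot z-y_t\cdot(G_t(z)-p)-W_t(z).$$

Up to a term independent of $p$ and $z$, this equals $p\cdot y_t+(p-q_t)\cdot z$. Therefore $p_t$ maximizes $\min_{z\in C}\phi_t(p,z)$ over $\mathcal S_\gamma$.

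Letting $h\to0$ in the self-financing inequality gives $\Gamma(z,G_t(z))\ge W_t(z)$. Since $y_t\in[0,\lambda]^K$, every $z\in C$ has some $b\in\mathcal S$ with $\phi_t(b,z)\ge0$. Replacing $b$ by $(1-\gamma)b+\gamma\mathbf 1/K$ loses at most $(1+\lambda)\gamma\le2\lambda\gamma$.

If $G_t(z)\in\mathcal S_\gamma$, take $b=G_t(z)$ instead. Then $\phi_t(b,z)=z\cdot G_t(z)-W_t(z)\ge\kappa(z,G_t(z))=0$ by Lemma 2.

The minimax theorem now gives

$$\phi_t(p_t,\mu_t)\ge-\xi, \tag{5}$$

where $\xi=2\lambda\gamma$ in general, and $\xi=0$ under the last condition of the theorem.

*Step 2: summing tangent quantities.* For $s\in(t-1,t]$, let $\bar\mu(s)=((t-1)\bar\mu_{t-1}+(s-t+1)\mu_t)/s$, with $\bar\mu_0=\hat\mu_0$. Then

$$\frac d{ds}\,sf(\bar\mu(s))=G(\bar\mu(s),\mu_t),\qquad\frac d{ds}\,sV(\bar\mu(s))=W(\bar\mu(s),\mu_t), \tag{6}$$

and $\|\bar\mu(s)-\bar\mu_{t-1}\|_1\le K/t$.

Each coordinate of $\hat z_t-\mu_t$ is a martingale difference with second moment at most $K/\gamma$. Projection onto $C$ does not increase any coordinate's error, so $\mathbb E\|\hat\mu_t-\bar\mu_t\|_1\le K\sqrt{K/(\gamma t)}$. Integrate (6), use smoothness, and note that $\sum_{t\le T}t^{-1}\le\sum_{t\le T}t^{-1/2}\le2\sqrt T$. This gives

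$$\mathbb E\Big[\Big\|Tf(\bar\mu)-\sum_tG_t(\mu_t)\Big\|_1+\Big|TV(\bar\mu)-\sum_tW_t(\mu_t)\Big|\Big]\le4KHQ. \tag{7}$$

*Step 3: the prices.* Let $D_t=G_t(\hat z_t)-G_t(\mu_t)=J(\hat\mu_{t-1})(\hat z_t-\mu_t)$. This is a martingale difference. Every column of $J$ has $\ell_1$ norm at most $L$, so

$$\mathbb E\|D_t\|_2^2\le\mathbb E\sum_j\frac{L^2}{p_{t,j}}\le\frac{K^2L^2}\gamma,\qquad\mathbb E\Big\|\sum_tD_t\Big\|_1\le KLQ. \tag{8}$$

Put $x_t=G_t(\hat z_t)-e_{i_t}$. Since $\|G_t(\mu_t)\|_1\le1+KL$, we have $(\mathbb E\|x_t\|_2^2)^{1/2}\le2(1+KL)/\sqrt\gamma$.

For every $y\in[0,\lambda]^K$, projection gives $\|y_{t+1}-y\|_2^2\le\|y_t+\eta x_t-y\|_2^2$. Expanding and summing, as in [21], yields

$$\lambda\sum_i\Big(\sum_tx_{t,i}\Big)_+=\max_{y\in[0,\lambda]^K}y\cdot\sum_tx_t\le\sum_ty_t\cdot x_t+\frac{\lambda^2K}{2\eta}+\frac\eta2\sum_t\|x_t\|_2^2. \tag{9}$$

With our choice of $\eta$, the last two terms have total expectation at most $2\lambda(1+KL)Q$.

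Given the past, $r_t$ has mean $p_t\cdot\mu_t$ and $x_t$ has mean $G_t(\mu_t)-p_t$. Combining (7)–(9) and using $\lambda\ge1$, the regret is at most

$$-\mathbb E\sum_t\phi_t(p_t,\mu_t)+\lambda(4KH+3KL+2)Q.$$

Inequality (5) completes the proof. □

### A.4 The Characterization

**Lemma 4.** *Suppose a policy is not fragile. Fix a generic $\mu$ and $h\in(0,1)$, and let $a=p^*(\mu)$. For every $z\in C$ there is $b\in\mathcal S$ such that, with $\nu=(1-h)\mu+hz$,*

$$(1-h)a\cdot\mu+hb\cdot z-\lambda\sum_i\big(f_i(\nu)-(1-h)a_i-hb_i\big)_+\ge V(\nu). \tag{10}$$

*Moreover, $d\cdot(p^*(\mu+hd)-p^*(\mu))\ge0$ for all sufficiently small $d\in\mathbb R^K$.*

*Proof.* We first find some $a\in\mathcal S$ for which (10) can be met for every $z$, and then identify it.

Since the policy is not fragile, there are horizons $T\to\infty$ and algorithms whose worst-case regret over one-change environments is at most $o(T)$. Run them with $\mu$ for $\lfloor(1-h)T\rfloor$ rounds and with $z$ afterwards.

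The expected pull frequencies in the first phase do not depend on $z$. Pass to a subsequence along which they converge to some $a\in\mathcal S$. For each $z$, pass to a further subsequence along which the expected frequencies in the second phase converge to some $b$. Jensen's inequality for the penalty, followed by division by $T$, gives (10) in the limit.

Write $d=z-\mu$ and $p=(1-h)a+hb$. Since $\mu-\nu=-hd$, $z-\nu=(1-h)d$ and $p-a=h(b-a)$, the left side of (10) equals

$$u(\nu,p)+(1-h)\,d\cdot(p-a).$$

All small $d$ are admissible because $\mu$ is interior. For such $d$, Lemma 1 gives

$$(1-h)\,d\cdot(p-a)\ge s\|p-p^*(\nu)\|_1.$$

If also $\|d\|_\infty\le s$, then $(1-h)\,d\cdot(p-p^*(\nu))\le s\|p-p^*(\nu)\|_1$. Subtracting,

$$d\cdot\big(p^*(\mu+hd)-a\big)\ge0. \tag{11}$$

Take $d=\varepsilon(a-p^*(\mu))$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Continuity gives $-\|a-p^*(\mu)\|_2^2\ge0$. Hence $a=p^*(\mu)$, and (11) is the second claim. □

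**Proof of Theorem 3.** Sufficiency is part of Theorem 1. Conversely, suppose the policy is not fragile. At a generic $\mu$ we have $p^*(\mu)=f(\mu)$ and $V(\mu)=\mu\cdot f(\mu)$. So (10) reads

$$(1-h)V(\mu)+h\Big[b\cdot z-\lambda\sum_i(g_i-b_i)_+\Big]\ge V(\nu).$$

Thus $\Gamma(z,g)\ge w$. Both sides are continuous in $\mu$, so the inequality extends to all $\mu\in C$. For $h=1$ it holds by the definition of $V$. The policy is therefore self-financing. □

**Proof of Theorem 4.**

*(1) implies (2).* By Theorem 3 and Lemma 2, for every $\lambda\ge1$,

$$\frac{1-h}{h^2}(\nu-\mu)\cdot(f(\nu)-f(\mu))\ge(\lambda-1)\|g_-\|_1.$$

Letting $\lambda\to\infty$ gives $g\ge0$, which is no clawback. Given $\mu\in C$, every interior $\nu$ can be written as $(1-h)\mu+hz$ with $z\in C$ and $0<h<1$. This gives monotonicity for interior $\nu$, and continuity gives the rest.

*(2) implies (3).* We first show that $M\le2$. At an interior point of differentiability, no clawback and exhaustiveness give $G(\mu,z)\in\mathcal S$ for all $z\in C$. For $\|d\|_\infty\le1$,

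$$\|J(\mu)d\|_1=\|G(\mu,d_+)-G(\mu,d_-)\|_1\le2.$$

A Lipschitz function on a cube is differentiable almost everywhere, and an almost-everywhere bound on its derivative bounds its Lipschitz constant. Hence $M\le2$.

Use the planner $b_t=tf(\bar m_t)-(t-1)f(\bar m_{t-1})$, which lies in $\mathcal S$ by no clawback. Then $\sum_tb_t=Tf(\bar m)$. By (4) and monotonicity, $\sum_tb_t\cdot m_t\ge T\bar m\cdot f(\bar m)$. For the algorithm of Lemma 3, it follows that

$$\|N-Tf(\bar\mu)\|_1\le\Big\|N-\sum_tp_t\Big\|_1+2\gamma T+2T\|\bar\mu-\bar m\|_\infty,$$

$$\Big(T\bar\mu\cdot f(\bar\mu)-\sum_tr_t\Big)_+\le|Z|+\gamma T+3T\|\bar\mu-\bar m\|_\infty.$$

Take $\gamma=(K\ln(2K)/T)^{1/3}$. If $\gamma>1$, the claim is trivial because the loss is at most $3T$. Otherwise, Lemma 3 bounds the expected sum by $O(\gamma T)$ under every finitely supported prior. The minimax reduction in Section A.2, applied to this loss, proves (3).

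*(3) implies (1).* For $\lambda\ge1$, the regret is at most $\lambda$ times the expectation in (3). □

**Proof of Theorem 5.** Let $P$ be the Jacobian of $p^*$ at $\mu$. Lemma 4 gives $d^\top Pd\ge0$ for all $d$, so $P+P^\top$ is positive semidefinite. If $x^\top P=0$, then $x^\top(P+P^\top)x=0$. Hence $(P+P^\top)x=0$, and so $Px=0$.

Since $p^*$ sums to one, $\mathbf 1^\top P=0$ and therefore $P\mathbf 1=0$. If $\Delta_j>\lambda$, then $p_j^*$ vanishes near $\mu$, so $e_j^\top P=0$ and therefore $Pe_j=0$. Row $i$ of $P$ is $\nabla f_i(\mu)$. This proves the identities (3).

Now let $K\ge3$ and $0<\lambda<1$, and suppose that $f$ is analytic and the policy is not fragile. Fix $i\ne j$. By making a third arm the best, we obtain a nonempty open set of generic points with $0<\Delta_i<\lambda<\Delta_j$. Both identities in (3) hold on this set, and by analyticity they hold on all of $(0,1)^K$. So every off-diagonal derivative of $f$ vanishes. The first identity then makes the diagonal derivatives vanish, and $f$ is constant.

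Conversely, let $f$ be constant. Then $g=f$, and $V$ is convex as a maximum of affine functions. Hence $\Gamma(z,g)=V(z)\ge w$. The policy is self-financing for every $K$ and $\lambda$, and Theorem 1 applies. □

### A.5 Lower Bounds on the Rate

**Proof of Theorem 6.** In a stationary environment with exhaustive $f$, the vector $N-Tf(\mu)$ sums to zero. As in the proof of Lemma 2, the regret is therefore at least

$$\frac{\lambda-1}2\,\mathbb E\|N-Tf(\mu)\|_1\ge\frac\lambda4\,\mathbb E\|N-Tf(\mu)\|_1. \tag{12}$$

We use Assouad's method. Consider instances $\mu^\sigma$, for $\sigma\in\{\pm1\}^n$, that agree outside distinct arms $j_1,\dots,j_n$ and have $\mu^\sigma_{j_k}=\frac12+\sigma_k\varepsilon$ with $\varepsilon\le\frac14$. Suppose that disjoint pairs of arms $(\alpha_k,\beta_k)$ satisfy

$$\sigma_k\big(f_{\alpha_k}(\mu^\sigma)-f_{\beta_k}(\mu^\sigma)\big)\ge\delta.$$

Draw $\sigma$ uniformly and put $S=\mathbb E\sum_kN_{j_k}$. On the error event $\sigma_k(N_{\alpha_k}-N_{\beta_k})\le0$, pair $k$ contributes at least $T\delta$ to $\|N-Tf(\mu^\sigma)\|_1$.

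The KL divergence between Bernoulli laws with means $\frac12\pm\varepsilon$ is at most $16\varepsilon^2$. By the chain rule [11, Lemma 15.1], flipping $\sigma_k$ changes the law of the history by a KL divergence of at most $16\varepsilon^2\mathbb E_\sigma N_{j_k}$. By Pinsker's inequality, the error probabilities under these two instances sum to at least $1-3\varepsilon\sqrt{\mathbb E_\sigma N_{j_k}}$. Averaging over $\sigma$, summing over $k$, and using concavity of the square root gives

$$\mathbb E\|N-Tf(\mu^\sigma)\|_1\ge\frac{nT\delta}2\Big(1-3\varepsilon\sqrt{S/n}\Big). \tag{13}$$

*Part 1.* Form $n=\lfloor K/3\rfloor$ disjoint triples $(\alpha,\beta,j)$. In each triple set

$$f_\alpha=\frac{1+\mu_j-\mu_\beta}{3n},\qquad f_\beta=\frac{1+\mu_\alpha-\mu_j}{3n},\qquad f_j=\frac{1+\mu_\beta-\mu_\alpha}{3n}.$$

Any remaining arms have quota zero and mean zero. This function is exhaustive. It is affine and nonnegative on $C$, so $g=f(z)\ge0$ and it has no clawback. Its Jacobian is antisymmetric, so it is monotone.

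Take $\mu_\alpha=1$ and $\mu_\beta=0$ in every triple. Then $f_j=0$, so $\mathbb E\|N-Tf(\mu^\sigma)\|_1\ge S$. We may take $\delta=2\varepsilon/(3n)$. Let $\varepsilon=\frac16(n/T)^{1/3}$. Either $S\ge n^{1/3}T^{2/3}$, or the right side of (13) is at least $n^{1/3}T^{2/3}/36$. Now apply (12).

*Part 2.* Form $n=\lfloor K/2\rfloor$ pairs, let $j_k=\alpha_k$, and give every other arm mean $\frac12$. By the mean value theorem we may take $\delta=ce^{-c}\varepsilon/K$. Choose $\varepsilon=\frac16\sqrt{n/T}$. Since $S\le T$, the right side of (13) is at least $nT\delta/4=\Omega(ce^{-c}\sqrt{KT})$. Again apply (12). □

## B Special Cases

### B.1 Proof of Proposition 1

*Items 1 and 2.* Constants were treated in the proof of Theorem 5. The function $f^{\rm lin}$ has $\sum_l\partial_lf_i=1/K$, which violates (3).

*Item 3.* Softmax is analytic and nonconstant, so the first claim follows from Theorem 5.

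For the second claim, softmax is the gradient of a convex function and is therefore monotone. For continuously differentiable $f$, no clawback is equivalent to $G\ge0$ on $C\times C$. One direction follows by letting $h\to0$, and the other by integrating as in (6). With $d=z-\mu$,

$$G_i(\mu,z)=f_i\big(1+c(d_i-f\cdot d)\big)=f_i\Big(1+c\sum_{j\ne i}f_j(d_i-d_j)\Big). \tag{14}$$

This is smallest when $z_i=0$ and all other $z_j=1$. Put $x_j=\mu_i-\mu_j$, so that $f_j=f_ie^{-cx_j}$. The minimum is nonnegative exactly when

$$\sum_{j\ne i}e^{-cx_j}\big(c(1+x_j)-1\big)\le1.$$

On $[-1,1]$, each summand is maximized at $x_j=\min\{1,2/c-1\}$, where it equals $\psi(c)$. These maximizers can be attained simultaneously. So no clawback holds exactly when $c\le c_K$, and Theorem 4 applies.

*Item 4.* For $c<1/2$, (14) gives $G_i\ge(1-2c)e^{-c}/K$. The policy is self-financing by Lemma 2, and the last condition of Theorem 2 holds with $\gamma=(1-2c)e^{-c}$.

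We have $\|\partial_jf\|_1\le2cf_j\le2ce^c/K$, so we may take $L=2ce^c/K$. Differentiating (14) in $\mu_j$ gives

$$\|\partial_jG\|_1\le(1+2c)L+c(2f_j+L)=O(1/K).$$

Since $W=f\cdot d+\mu\cdot G$,

$$|\partial_jW|=|\partial_jf\cdot d-f_j+G_j+\mu\cdot\partial_jG|=O(1/K).$$

Thus $KL+KH=O(1)$, and Theorem 2 gives the claim.

*Item 5.* By Theorem 4, $f$ has no clawback. Taking $z=\mathbf 1-\mu$ and $h=\frac12$ gives $f(\mu)\le2f(\frac12\mathbf 1)=\frac2K\mathbf 1$. For tightness, consider

$$f_i(\mu)=\frac1K\Big(1+\mu_i-\frac1{K-1}\sum_{j\ne i}\mu_j\Big).$$

It is exhaustive, affine and nonnegative, and its Jacobian is positive semidefinite. It therefore satisfies both axioms, and $f_i(e_i)=2/K$. □

### B.2 Exhaustiveness Is Needed in Theorem 3

Let $K=2$, $f_2=0$, and $f_1=\min\{x_+,(4x-1)_+\}$, where $x=\mu_1-\mu_2$. Only the best arm can have a positive quota, so $V(\mu)=\max_i\mu_i$.

Consider the planner that picks a best arm of $m_t$. It earns at least $nV(\bar m)$, and it gives arm 1 at least $\sum_t(m_{t,1}-m_{t,2})_+\ge nf_1(\bar m)$ pulls. Hence $\rho=0$, and the policy is learnable for every $\lambda>0$.

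However, $\mu=(\frac14,0)$, $z=(1,0)$ and $h=\frac19$ give $g=(3,0)$ and $w=1$. Then $\Gamma(z,g)=1-2\lambda<w$, so the policy is not self-financing.
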